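# The Number of Inner Product Searches Needed for Customized DPP MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum inner product search (MIPS) lets one select a diverse set of $K$ items from a customized determinantal point process (DPP) without scanning all items. The existing guarantee for a $(1-\varepsilon)$-approximate MIPS structure is $(1-\varepsilon)^K\mathrm{OPT}^{1-1/e}$, under an assumption on singular values. We remove the assumption and, for any fixed $\delta>0$, obtain $((1-\varepsilon)e^{-1-\delta})^K\,\mathrm{OPT}$ with $(1+o(1))K\log^*K$ queries to the same structure. We then show that both the base of the approximation factor and the query count are optimal. A better base than $(1-\varepsilon)/e$ requires exponentially many queries, even with randomization. Any constant base requires $(1-o(1))K\log^*K$ queries from every deterministic algorithm, even when the search is exact. For each fixed $p$, the best deterministic ratio with $pK$ queries is $\exp(-\Theta(K\log^{(p)}K))$, where $\log^{(p)}$ is the $p$-fold logarithm.

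## 1 Introduction

A recommender system has a few slots to fill from a large catalog, and the chosen items should be both relevant and different from one another. A DPP expresses both goals in one score, the squared volume spanned by the items' feature vectors (Kulesza and Taskar, 2012). Re-weighting the features gives each user a customized DPP. The maximum a posteriori (MAP) problem asks for the $K$ items with the highest score, which we call $\mathrm{OPT}$.

Han and Gillenwater (2020) observed that each step of the greedy MAP algorithm is a MIPS query to a structure that does not depend on the user. The catalog can therefore be indexed once, and each user served with $K$ queries. Their guarantee loses a factor $\mathrm{OPT}^{1/e}$, which can be arbitrarily large. It also requires every $K$ feature vectors to have singular values above 1, so it does not cover a catalog with two nearly identical items. With access to the whole catalog, Nikolov (2015) loses only about $e^K$ and needs no assumption.

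In this work we determine how many MIPS queries it takes to close this gap. For fixed $\varepsilon\in[0,1)$ and $C\ge1$, the number of queries that a deterministic algorithm needs in order to guarantee a score of $C^{-K}\mathrm{OPT}$ is

$$
\begin{cases}(1+o(1))\,K\log^*K & \text{if } C>e/(1-\varepsilon),\\ \text{at least } e^{\Omega(K)} & \text{if } C<e/(1-\varepsilon).\end{cases}\tag{1}
$$

The algorithm continues greedy selection beyond $K$ items, re-weights the resulting pool, and rounds. The main technical contribution is the matching lower bound, which holds for every rule for choosing the queries.

**Related work.** With exact search, the greedy algorithm attains $(K!)^{-2}\mathrm{OPT}$ (Çivril and Magdon-Ismail, 2009). Osinsky and Kozyrev (2026) prove $K^{-K}\mathrm{OPT}$ when $K$ equals the feature dimension $D$. Nikolov (2015) attains essentially $(K!/K^K)\mathrm{OPT}$ by rounding a convex program over all items, and we use his rounding. Li and Xie (2020) solve a refinement of that program with a Frank–Wolfe method that scores all items in each iteration. Recent extensions to partition constraints (Bansal and Xu, 2026; Sun and Vondrák, 2026) also work with the whole input.

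The closest query bounds concern $K=D$, where the relaxation is D-optimal design. There, the iterations of Wynn (1970), Fedorov (1972) and Khachiyan (1996) each amount to one exact MIPS query. With a good starting point, $O(D\log\log D+D/\delta)$ Frank–Wolfe iterations suffice (Kumar and Yıldırım, 2005; Todd, 2016). The same $D\log\log D$ term appears in the exchange algorithm of Osinsky and Kozyrev (2026). Our update steps are these classical ones, applied to an elementary symmetric polynomial. Such polynomials are used as objectives by Nikolov and Singh (2016) and Mariet and Sra (2017). Xu et al. (2021) use MIPS to accelerate general Frank–Wolfe methods.

Di Summa et al. (2015) show that, for $K=D$, greedy selection after ellipsoidal rounding loses $(O(\log D))^D$. This is a precursor of our Proposition 1. Our $\log^*$ lower bound builds on the familiar contrast between coordinate and Hadamard bases, used for example by Makarychev et al. (2022), and on buffers in the style of Bentley and Saxe (1980).

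## 2 Preliminaries

We write $\langle X,Z\rangle=\sum_{ij}X_{ij}Z_{ij}$. Logarithms are natural. We set $\log^{(0)}K=K$, $\log^{(p)}K=\log\log^{(p-1)}K$, and $\log^*K=\min\{p\ge1:\log^{(p)}K\le1\}$.

### 2.1 Customized MAP inference

There are $N$ items with features $b_i\in\mathbb R^D$, and a customization matrix $W\in\mathbb R^{D\times D}$. Put $\widehat b_i=Wb_i$, and let $\widehat L_Y$ be the Gram matrix of $\{\widehat b_i\}_{i\in Y}$. For $K\le D$, let $Y^*$ attain

$$\mathrm{OPT}=\max_{|Y|=K}\det(\widehat L_Y).$$

We assume $\mathrm{OPT}>0$, since otherwise every set is optimal.

### 2.2 Access through MIPS

**Definition 1.** A $(1-\varepsilon)$-approximate MIPS structure $\mathcal M$ maps each positive semi-definite (PSD) matrix $Q$ to an index $a$ and its vector $b_a$, such that $b_a^\top Qb_a\ge(1-\varepsilon)\max_i b_i^\top Qb_i$. A *black-box algorithm* knows $N,D,K,W$ and $\varepsilon$. It learns about the items only by querying $\mathcal M$, and outputs $K$ of the items returned. If it fails to do so, its score is zero.

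The PSD queries are those that give a nonnegative score to every possible item. The algorithm of Han and Gillenwater is black-box in this sense.

### 2.3 Elementary symmetric polynomials

For a symmetric matrix $M$, let $e_k(M)$ be the sum of its $k\times k$ principal minors, with $e_0=1$. This is the $k$-th elementary symmetric polynomial of its eigenvalues. For weights $x\in\mathbb R^N_{\ge0}$, put $M(x)=\sum_i x_i\widehat b_i\widehat b_i^\top$. The Cauchy–Binet formula gives

$$e_k(M(x))=\sum_{|Y|=k}\det(\widehat L_Y)\prod_{i\in Y}x_i.\tag{2}$$

## 3 Algorithm

For a pool of $K$ items with unit weights, $e_K(M(x))$ is the DPP score. For a larger pool, (2) shows that it is the total score of all $K$-subsets. We use it as the greedy objective after the first $K$ steps.

For a PSD matrix $M$ of rank at least $K$, define

$$G(M)=\nabla e_K(M)/e_K(M).$$

If $M$ has eigenvalues $\mu_1,\dots,\mu_D$, then $G(M)$ has the same eigenvectors and has eigenvalues $e_{K-1}(\mu_{-j})/e_K(\mu)\ge0$, where $\mu_{-j}$ omits $\mu_j$. Every minor is affine along a rank-one direction, so

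$$e_K(M+s\,\widehat b_i\widehat b_i^\top)=e_K(M)\left(1+s\,\langle W^\top G(M)W,\ b_ib_i^\top\rangle\right).\tag{3}$$

Finding the best item to add is therefore still one query to the same user-independent structure.

We measure progress by the gap

$$g(M)=\frac1K\log\frac{(1-\varepsilon)^K\,\mathrm{OPT}}{e_K(M)}.$$

A *pass* consists of $K$ greedy additions. Each pass replaces the gap by roughly its logarithm.

**Proposition 1.** *Let $M$ be PSD of rank at least $K$. Obtain $M'$ by repeating the following $K$ times: set $a\leftarrow\mathcal M(W^\top G(M)W)$ and add $\widehat b_a\widehat b_a^\top$ to the current matrix. Then*

$$g(M')+e^{g(M')-1}\le g(M).$$

The proofs of Proposition 1 and Theorems 2–4 are in the supplement. Algorithm 1 makes $p$ passes, takes $J$ re-weighting steps, and rounds. Throughout, $M$ stands for $M(x)$, and $\mathbf 1_a$ is the $a$-th coordinate vector.

> **Algorithm 1.** Multi-pass MAP inference via MIPS
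>
> **Input:** $\mathcal M$, $W$, $K$, and integers $p\ge1$, $J\ge0$. Start from $x=0$.
>
> 1. Repeat $K$ times: let $G$ be the orthogonal projector onto $\ker M$, and set $a\leftarrow\mathcal M(W^\top GW)$ and $x\leftarrow x+\mathbf 1_a$. Call the selected set $Y_0$.
> 2. Repeat $(p-1)K$ times: set $a\leftarrow\mathcal M(W^\top G(M)W)$ and $x\leftarrow x+\mathbf 1_a$. Afterwards, set $x\leftarrow x/p$.
> 3. Repeat $J$ times: set $a\leftarrow\mathcal M(W^\top G(M)W)$, $v\leftarrow\widehat b_a^\top G(M)\widehat b_a$ and $s\leftarrow\max\{0,1-1/v\}$. Then set $x\leftarrow\frac K{K+s}(x+s\mathbf 1_a)$.
> 4. Set $u_i\leftarrow\widehat b_i$ on the support of $x$. For $k=K,\dots,1$: select the $a$ that maximizes $\|u_a\|^2\,e_{k-1}\big(\sum_i x_iP_au_iu_i^\top P_a\big)$, where $P_a$ projects onto $u_a^\perp$, and replace every $u_i$ by $P_au_i$. Call the selected set $Y_1$.
>
> **Output:** the higher-scoring of $Y_0$ and $Y_1$.

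### 3.1 Approximation guarantee

Step 1 alone is the earlier algorithm. We recall its guarantee for comparison.

**Theorem 1** (Han and Gillenwater, 2020, Theorem 2). *If all singular values of $[\widehat b_i]_{i\in S}$ exceed 1 whenever $|S|=K$, then $\det(\widehat L_{Y_0})\ge(1-\varepsilon)^K\mathrm{OPT}^{1-1/e}$.*

Our guarantee holds for all features and all $W$.

**Theorem 2.** *Let $\mathcal M$ be $(1-\varepsilon)$-approximate, with $0\le\varepsilon<1$, and let $Y$ be the output of Algorithm 1.*

*(a) For $1\le p\le\log^*K$ and $J=0$, the algorithm makes $pK$ queries and*

$$\det(\widehat L_Y)\ge\left(\frac{1-\varepsilon}{e^2\,p\,\log^{(p-1)}K}\right)^K\mathrm{OPT}.$$

*(b) Let $\delta\in(0,1]$, $p=\log^*K$ and $J=\lceil3K(1+\log p)\rceil+\lceil3K/\delta\rceil$. The algorithm makes $K\log^*K+O(K\log\log^*K+K/\delta)$ queries and*

$$\det(\widehat L_Y)\ \ge\ (1-\varepsilon)^Ke^{-\delta K}\,\frac{K!}{K^K}\,\mathrm{OPT}\ \ge\ \left(\frac{1-\varepsilon}{e^{1+\delta}}\right)^K\mathrm{OPT}.$$

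The output is at least as good as $Y_0$, so it also satisfies Theorem 1. The search error costs $(1-\varepsilon)^K$ however many queries are made, and the algorithm does not need to know $\varepsilon$.

### 3.2 Runtime

Let $T=pK+J$, and let $T_{\mathcal M}$ be the time for one query. We store $x$ sparsely. We represent $M$ in an orthonormal basis for the span of the returned vectors, which has dimension $n\le\min\{T,D\}$.

Counting an eigendecomposition as $O(n^3)$ operations, we obtain $G(M)$ as a multiple of $I$ plus a matrix of rank at most $n$. Given $W^\top W$, each query matrix then costs $O(nD^2)$ operations. The scores in Step 4 equal $u_a^\top\nabla e_k(\sum_i x_iu_iu_i^\top)\,u_a$, so that step costs $O(KTn^2)$.

After forming $W^\top W$ once, the total is $O(T\,T_{\mathcal M}+T^2D^2)$. The catalog size enters only through $T_{\mathcal M}$.

## 4 Lower Bounds

Both lower bounds hold already for $D=K$ and $W=I$. The first shows that the iterated logarithms in Theorem 2 are unavoidable.

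**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $p\ge1$ be an integer and $C\ge1$, and suppose that*

$$\log^{(p)}K\ge c_0\,p^5\log(2C).$$

*For every deterministic black-box algorithm making at most $pK$ queries, there are $(p+1)K$ items and an exact MIPS structure on which its output satisfies $\det(\widehat L_Y)<C^{-K}\mathrm{OPT}$.*

The second shows that the base $(1-\varepsilon)/e$ cannot be improved.

**Theorem 4.** *For every $\gamma>0$ there are $c>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and $\varepsilon\in[0,1)$. For every randomized black-box algorithm making at most $e^{cK}$ queries, there are items and a $(1-\varepsilon)$-approximate MIPS structure on which, with probability at least $1-e^{-cK}$,*

$$\det(\widehat L_Y)\le\left(\frac{1-\varepsilon}{e^{1-\gamma}}\right)^K\mathrm{OPT}.$$

**Corollary 1.** *Statement (1) holds as $K\to\infty$. Moreover, for fixed $p$ and $\varepsilon$, the best ratio guaranteed by a deterministic black-box algorithm with $pK$ queries is $\exp(-\Theta(K\log^{(p)}K))$.*

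*Proof.* Theorem 2(b) gives the upper bound in the first case of (1), and Theorem 4 gives the second case. For the remaining bound, put $\xi=c_0(\log^*K)^5\log(2C)$ and

$$p=\log^*K-\log^*\xi-1=(1-o(1))\log^*K.$$

Then $\log^*(\log^{(p)}K)>\log^*\xi$, so $\log^{(p)}K>\xi$ and Theorem 3 applies.

For fixed $p$, combine Theorem 2(a) with Theorem 3, choosing $C$ so that $\log(2C)=\log^{(p)}K/(c_0p^5)$. ∎

## 5 Conclusion

A MIPS structure built once for a catalog supports the approximation factor of Nikolov's convex program for every customization, up to the unavoidable search error. For deterministic black-box algorithms, the cost is $(1+o(1))K\log^*K$ queries.

Our results are theoretical and, like Theorem 1, take the accuracy of the structure as given. The lower bounds do not cover algorithms that store other information about the catalog. We leave open whether randomization can reduce the query count to $O(K)$.

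# Supplement

## A Proofs for Section 3

Put $A=(1-\varepsilon)\sum_{i\in Y^*}\widehat b_i\widehat b_i^\top$. This matrix has rank $K$, and $e_K(A)=(1-\varepsilon)^K\mathrm{OPT}$. Let $G$ be PSD and $a=\mathcal M(W^\top GW)$. Averaging Definition 1 over $Y^*$ gives

$$\widehat b_a^\top G\,\widehat b_a\ge\langle G,A\rangle/K.\tag{4}$$

This is the only property of $\mathcal M$ that we use.

### A.1 Relative eigenvalues

A real homogeneous polynomial $f$ is *hyperbolic in direction $E$* if $f(E)\ne0$ and $s\mapsto f(X+sE)$ has only real zeros for every real $X$. We use two classical facts.

- If $f$ is hyperbolic in direction $E$, then it is hyperbolic in every direction in the connected component of $\{f\ne0\}$ that contains $E$ (Gårding, 1959).
- If every real linear combination of two real polynomials vanishes identically or has only real zeros, then the zeros of the two polynomials weakly interlace (Obreschkoff, 1963).

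**Lemma 1.** *For PSD $M$ of rank at least $K$, there are numbers $\lambda_1(M)\ge\dots\ge\lambda_K(M)>0$ such that*

$$\sum_j\lambda_j(M)=\langle G(M),A\rangle,\qquad\prod_j\lambda_j(M)=e^{Kg(M)},$$

*and $\lambda_j(M+uu^\top)\ge\lambda_{j+1}(M)$ for every vector $u$ and every $j<K$.*

*Proof.* For symmetric $X$, the polynomial $e_K(X+sI)$ is a constant multiple of the $(D-K)$-th derivative of $\det(X+sI)$. Hence $e_K$ is hyperbolic in direction $I$. It is positive on the segment from $I$ to $A$, so it is also hyperbolic in direction $A$.

Thus $f_0(s)=e_K(M+sA)$ has degree $K$ and only real zeros. The zeros are negative, because $f_0(s)>0$ for $s\ge0$. Define the $\lambda_j(M)$ by

$$f_0(s)=e_K(M)\prod_j(1+s\lambda_j(M)).$$

Comparing the coefficients of $s$ and of $s^K$ gives the two identities.

Let $f_1(s)=e_K(M+uu^\top+sA)$. For every real $y$,

$$(1-y)f_0(s)+yf_1(s)=e_K(M+y\,uu^\top+sA),$$

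and this has only real zeros. Dividing by $y$ and letting $y\to\infty$, Hurwitz's theorem shows that $f_1-f_0$ vanishes identically or has only real zeros. So the zeros of $f_0$ and $f_1$ interlace. In particular,

$$-1/\lambda_j(M+uu^\top)\ge-1/\lambda_{j+1}(M).\qquad∎$$

### A.2 Proof of Proposition 1

Write $g=g(M)$, $g'=g(M')$ and $\lambda_i=\lambda_i(M)$, where $M$ is the initial matrix. Define

$$\sigma_j=1+\frac1K\sum_{i\ge j}\lambda_i\quad(1\le j\le K+1),\qquad\Delta=\frac1K\sum_{j=1}^K\log\sigma_j.$$

Before the $j$-th addition there have been $j-1$ rank-one updates. By Lemma 1, the relative eigenvalues of the current matrix sum to at least $\sum_{i\ge j}\lambda_i$. By (3) and (4), the $j$-th addition multiplies $e_K$ by at least $\sigma_j$. Hence $g'\le g-\Delta$.

Let $\tau_j=\log(\sigma_j/\sigma_{j+1})$. Then

$$\tau_j\ge1-\frac{\sigma_{j+1}}{\sigma_j}=\frac{\lambda_j}{K\sigma_j},\qquad\sum_{j=1}^Kj\,\tau_j=K\Delta.$$

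The AM–GM inequality and $K^K/K!\le e^K$ give

$$e^{K(g-\Delta)}=\prod_j\frac{\lambda_j}{\sigma_j}\le\frac{K^K}{K!}\prod_j(j\,\tau_j)\le(e\Delta)^K.$$

Therefore $e^{g'-1}\le e^{g-\Delta-1}\le\Delta\le g-g'$. ∎

### A.3 Proof of Theorem 2

Let $g_t$ be the gap after $t$ passes, counting Step 1 as the first.

*Step 1.* The $j$-th projector $G$ has corank at most $j-1$. By the Courant–Fischer theorem, $\langle G,A\rangle$ is at least the $j$-th largest eigenvalue of $A$. By Gram–Schmidt, $\det(\widehat L_{Y_0})$ is the product of the $K$ values $\widehat b_a^\top G\widehat b_a$. So (4) gives $e_K(M)=\det(\widehat L_{Y_0})\ge K^{-K}e_K(A)$. That is, $g_1\le\log K$.

*Step 2.* We claim that $g_t\le1+\log^{(t)}K$ for $t\le\log^*K$. Suppose this holds for some $t<\log^*K$, and put $z=\log^{(t)}K>1$. If $g_{t+1}>1+\log z$, then Proposition 1 gives $g_t>1+z$, a contradiction. This proves the claim. After division by $p$, the weights sum to $K$ and

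$$g(M)\le1+\log^{(p)}K+\log p.\tag{5}$$

*Step 3.* Each update keeps the total weight equal to $K$. If $v\le1$, nothing changes. If $v>1$, then by (3), $\log e_K(M)$ increases by

$$\log(1+sv)-K\log(1+s/K)\ \ge\ \log v-1+1/v\ =\ \phi(\log v),$$

where $\phi(z)=z-1+e^{-z}$. On $[0,\infty)$, the function $\phi$ is increasing and satisfies $\phi(z)\ge\min\{z^2,1\}/3$. In particular, the gap never increases.

By (4), Lemma 1 and AM–GM, we have $v\ge e^{g(M)}$. So a positive gap $g$ falls by at least $\min\{g^2,1\}/(3K)$ in each step.

For $p=\log^*K$, (5) bounds the initial gap by $2+\log p$. After $\lceil3K(1+\log p)\rceil$ steps it is at most 1. From then on, $1/g$ grows by at least $1/(3K)$ per step as long as $g$ stays positive. After $\lceil3K/\delta\rceil$ further steps, $g(M)\le\delta$.

*Step 4.* Let $U=\sum_ix_iu_iu_i^\top$ at the start of round $k$. The Gram determinant of a set containing $a$ equals $\|u_a\|^2$ times the Gram determinant of the other vectors after applying $P_a$. Together with Cauchy–Binet, this gives

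$$k\,e_k(U)=\sum_ax_a\|u_a\|^2\,e_{k-1}(P_aUP_a).$$

Since $\sum_ax_a=K$, the selected $a$ satisfies $\|u_a\|^2e_{k-1}(P_aUP_a)\ge(k/K)\,e_k(U)$. These quantities stay positive, so no item is selected twice. Multiplying over $k=K,\dots,1$ yields

$$\det(\widehat L_{Y_1})\ge\frac{K!}{K^K}\,e_K(M)=\frac{K!}{K^K}\,e^{-Kg(M)}(1-\varepsilon)^K\,\mathrm{OPT}.$$

Part (a) follows from (5), and part (b) from $g(M)\le\delta$. ∎

## B Proof of Theorem 3

The adversary maintains a shrinking convex set and answers each query with an exact maximizer over that set. It reveals a basis block by block, at decreasing scales. Sums of vectors from many blocks span a much larger volume than the basis itself.

If the algorithm rarely asks for such sums, the adversary restarts the construction with a basis made of them. If it asks often, the adversary moves to longer sums, and those queries are wasted. The algorithm must pay about one query per dimension for each restart.

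### B.1 Parameters

Set

$$q=p+1,\quad\beta=\frac1{8q^2},\quad R=32q^4,\quad\Gamma=\sqrt{8q}\,(4C)^{2q},\quad\kappa=\lceil8(R+1)\Gamma\rceil.$$

Let $m_0=0$, and for $1\le\ell\le p$ let

$$\eta_\ell=2^{-m_{\ell-1}}/\kappa,\qquad r_\ell=\eta_\ell^{-4},\qquad m_\ell=16q^2r_\ell^R.$$

We first check that $K\ge m_p$. Put $\omega=\log(16q^2)+4R\log\kappa$, so that $\omega=O(p^5\log(2C))$ and $\log m_\ell\le\omega(1+m_{\ell-1})$. Let $y_\ell=2\omega(1+m_\ell)$. Then $y_0=2\omega$ and

$$y_\ell\le4\omega\,e^{y_{\ell-1}/2}\le e^{y_{\ell-1}},$$

because $4\omega\le e^\omega\le e^{y_{\ell-1}/2}$. For large enough $c_0$, the hypothesis gives $\log^{(p)}K\ge2\omega$. Hence $K\ge y_p\ge m_p$.

### B.2 The adversary

For a finite set $S$ of vectors, let $[S]$ denote the convex hull of $\{0\}\cup S\cup(-S)$.

**State.** The adversary maintains a basis of $\mathbb R^K$, whose vectors we call *tokens*. Each token belongs to a *stage*, and each stage has a *type* in $\{0,\dots,p\}$. The *dimension* of a stage is the number of tokens it is created with. All of these are initially *free*. At the start there is one stage, of type $p$, holding the standard basis.

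In a stage of type 0, each token is free or *retired*. The stage has one *body*, namely $[\text{free tokens}]$.

Now consider a stage of type $\ell\ge1$ and dimension $d$, and write $\eta,r,m$ for $\eta_\ell,r_\ell,m_\ell$. The stage has an *open block* and $R$ *buffers*, all initially empty. Buffers store *closed blocks* of $\lceil d/m\rceil$ tokens each. Every buffer has a counter, which starts at zero and is reset whenever the buffer is emptied. A token is free, in the open block, in a buffer, or retired.

Let $S$ consist of the free tokens and the open block. The bodies of the stage are the Minkowski sums

$$F_h=\eta^h\Big(2[S]+\sum_{\mathcal B\text{ in buffers }1,\dots,h}[\mathcal B]\Big),\qquad0\le h\le R.$$

Let $\mathcal F$ be the convex hull of all bodies of all stages, all earlier replies, and the negatives of those replies.

**Replies.** Given a PSD query $Q$, the adversary returns a maximizer $z$ of $z^\top Qz$ over $\mathcal F$. This function is convex and even, so the maximizer can be chosen in one of three forms.

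- It is an earlier reply. Then the state does not change.
- It is, up to sign, a free token of a stage of type 0. That token is *drawn* and then retired.
- It lies in a body $F_h$ of a stage of positive type and has the form

$$z=\eta^h\Big(2w_0+\sum_{\mathcal B\text{ in buffers }1,\dots,h}w_{\mathcal B}\Big).\tag{6}$$

In (6), $w_0$ is zero or a signed token of $S$, and each $w_{\mathcal B}$ is zero or a signed token of $\mathcal B$. If buffer $h$ is empty, then $F_h\subseteq F_{h-1}$. So we may require that $h=0$ or that buffer $h$ is nonempty.

**Updates.** After a reply of the form (6), its stage is updated in the following order.

1. *Flush.* If $h\ge1$, increment the counter of buffer $h$. If the counter is now at least $\beta$ times the number of tokens in that buffer, move all its blocks to buffer $h+1$. When $h=R$, retire their tokens instead.

2. *Draw.* If $w_0$ is a signed free token, that token is *drawn* and joins the open block. If the open block now has $\lceil d/m\rceil$ tokens, close it and put it in buffer 1. In that case, also open an empty block and halve every free token of the stage.

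3. *Spawn.* Empty each buffer $j$ that holds $n\ge r^j$ blocks, as follows. Let $w_{i,t}$ be the $t$-th token of its $i$-th block. Replace these tokens by

$$w'_{k,t}=\frac{\eta^j}2\sum_{i=1}^nH_{ki}\,w_{i,t}\quad(1\le k\le n),\qquad H_{ki}=\cos\Big(\frac{2\pi ki}n-\frac\pi4\Big).\tag{7}$$

The new tokens in (7) form a *child* stage of type $\ell-1$. The replies recorded by the counter of buffer $j$ at the moment of the spawn are declared *exceptional*.

The matrix $H$ is a scaled Hartley matrix. Its entries lie in $[-1,1]$, and $H^\top H=\frac n2I$. So the tokens remain a basis. If a vector has coefficients $c$ in the replaced tokens and $c'$ in the new tokens, then

$$\|c'\|=\eta^{-j}\sqrt{8/n}\,\|c\|\le3\eta\,\|c\|.\tag{8}$$

A child has dimension at least $r_\ell\ge m_{\ell-1}$. Hence every stage of type $\ell\ge1$ has dimension $d\ge m_\ell$. Its blocks have at most $2d/m_\ell$ tokens, and it closes at most $m_\ell$ blocks. Between queries, its open block and buffers $1,\dots,h$ together hold at most

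$$1+\sum_{j=1}^h(r^j-1)\le2r^h\tag{9}$$

blocks.

**The instance.** Run the algorithm against this adversary. We may assume that it never repeats a query. When it stops, take as items all replies and all tokens that are still free. Pad with zero vectors to reach $N=qK$.

**Lemma 2.** *Every reply is an exact maximizer over the final items, and the items span $\mathbb R^K$.*

*Proof.* We show that $\mathcal F$ never grows.

- A new reply already lies in $\mathcal F$.
- Flushing or retiring only removes summands or generators from bodies.
- Moving a free token to the open block leaves $S$ unchanged.
- When a block $\mathcal B$ closes, the new set $S'$ satisfies $2[S']+[\mathcal B]\subseteq[S]+[S]=2[S]$.
- A spawn removes summands from the parent's bodies. By (7), each $2w'_{k,t}$ lies in the parent's body $F_j$ just before the spawn. Hence so do all bodies of the child.

Every item lies in the final $\mathcal F$, and therefore in all earlier ones. This proves the first claim.

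A reply that draws a token of the initial stage is a nonzero multiple of that token plus a combination of tokens drawn earlier from that stage. So the span of the replies contains all drawn tokens of the initial stage. Its other tokens are free, and hence are items. ∎

The replies therefore extend to an exact MIPS structure for an instance with $\mathrm{OPT}>0$.

### B.3 Many tokens remain free

**Lemma 3.** *At the end, at least $K/(2q)$ tokens are free, and at most $K/(8q)$ replies are exceptional.*

*Proof.* Let $d_\ell$ be the number of draws in stages of type $\ell$. The stages of type $\ell-1$ have total dimension at most $d_\ell$. So $d_0\le\dots\le d_p\le K$, and the stages of any one type have total dimension at most $K$. We count three kinds of tokens that are not free.

*Retired in a stage of type 0.* Each query makes at most one draw, so $qd_0\le pK$. There are therefore at most $K-K/q$ such tokens.

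*Retired by a flush.* A flush of $t$ tokens uses up at least $\beta t$ counter increments, and each query makes at most one increment. A token retired in this way has been flushed $R$ times. So there are at most $pK/(\beta R)\le K/(4q)$ such tokens.

*In an open block or a buffer.* By (9), a stage of type $\ell\ge1$ and dimension $d$ has at most $2r_\ell^R\cdot2d/m_\ell=d/(4q^2)$ such tokens. Summing over all stages gives at most $K/(4q)$.

This leaves at least $K/(2q)$ free tokens.

When a buffer spawns a child of dimension $d$, its counter is below $\beta d$, since otherwise the buffer would already have been flushed. All children together have dimension at most $pK$. So at most $\beta pK\le K/(8q)$ replies are exceptional. ∎

### B.4 The other replies are small

Let $f$ be the final number of free tokens. Define the linear map $\Pi:\mathbb R^K\to\mathbb R^f$ by expanding a vector in the final token basis and keeping the coefficients of the free tokens.

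**Lemma 4.** *Every reply $z$ that is not exceptional satisfies $\|\Pi z\|\le1/\Gamma$.*

*Proof.* We first show that if $y$ has coefficients $c$ in the initial tokens of a stage of type $\ell$, then

$$\|\Pi y\|\le2^{m_\ell}\|c\|.\tag{10}$$

This is immediate for $\ell=0$. For $\ell\ge1$, each token is halved at most $m_\ell$ times. So the coefficients of $y$ in the last values of the stage's tokens have norm at most $2^{m_\ell}\|c\|$.

Split these coefficients into the free tokens, one group for each child, and the rest. The map $\Pi$ preserves the first group and annihilates the last. On the group of a child, (8) and induction bound its norm by $3\eta_\ell2^{m_{\ell-1}}\le1$. Different groups are mapped to disjoint sets of coordinates, which proves (10).

A reply from a stage of type 0 is a signed retired token, so $\Pi z=0$. Now let $z$ have the form (6) in a stage of type $\ell\ge1$. After the draw, none of the tokens in (6) is free, so none is halved again. The reply uses at most one token from each block, with a coefficient of absolute value at most $2\eta^h$.

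Tokens that never pass to a child contribute nothing to $\Pi z$. Blocks that share a buffer are never separated, so the other tokens of $z$ pass to at most $R+1$ children.

Consider one such child, spawned from $n\ge r^j$ blocks of buffer $j$. Suppose it receives $s$ tokens of $z$. By (8), this part of $z$ has coefficients in the child's initial tokens of norm at most

$$\nu=\eta^{h-j}\sqrt{32\,s/n}.$$

We claim that $\nu\le8\eta$. Recall that $r=\eta^{-4}$.

- If $j<h$, the claim follows from $s\le n$.
- If $j>h$, then $s\le2r^h$ by (9), so $\nu\le8\eta^{j-h}$.
- If $j=h$, we use that $z$ is not exceptional. The blocks that were in buffer $h$ at the time of the reply must have left it by a flush, so they are not in this child. Then $s\le2r^{h-1}$ by (9), and $\nu\le8\eta^2$.

Applying (10) to each child gives

$$\|\Pi z\|\le8(R+1)\,\eta_\ell\,2^{m_{\ell-1}}\le1/\Gamma.\qquad∎$$

### B.5 Comparing volumes

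Let $B_Y$ be the $K\times K$ matrix of the output vectors. If the score is zero, we are done, because $\mathrm{OPT}>0$. Otherwise, let $Z$ be the $K\times f$ matrix of free tokens and put $X=B_Y^{-1}Z$. Then

$$(\Pi B_Y)X=\Pi Z=I_f.$$

By Lemma 3, at most $K/(8q)$ columns of $\Pi B_Y$ come from exceptional replies. By Lemma 4, the remaining columns form a matrix of squared Frobenius norm at most $K/\Gamma^2$. That matrix has at most $K/(8q)$ singular values above $\sqrt{8q}/\Gamma$. Hence we can write

$$\Pi B_Y=E+E',\qquad\operatorname{rank}E\le\frac K{4q},\qquad\|E'\|_2\le\frac{\sqrt{8q}}\Gamma=(4C)^{-2q}.$$

The kernel of $EX$ has dimension at least $f-K/(4q)\ge K/(4q)$. Each $u$ in it satisfies $u=E'Xu$, so $\|Xu\|\ge(4C)^{2q}\|u\|$. Thus $X$ has at least $K/(4q)$ singular values of size at least $(4C)^{2q}$, and

$$\det(I+XX^\top)\ge(4C)^K.$$

The columns of $B_Y$ and $Z$ are at most $2K$ items. By Cauchy–Binet,

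$$(4C)^K\det(\widehat L_Y)\le\det(B_YB_Y^\top+ZZ^\top)\le\binom{2K}K\mathrm{OPT}<4^K\,\mathrm{OPT}.$$

This proves Theorem 3. ∎

## C Proof of Theorem 4

We hide an orthogonal basis among random unit vectors. Since $\int_0^1\log y\,dy=-1$, there is a $\theta\in(0,1)$ with

$$\int_0^1\log\frac{y+2\theta}{1+2\theta}\,dy\le-1+\frac\gamma3.$$

Put $c=\gamma\theta/12$, $t=\lceil\theta K\rceil$ and $n=\lceil e^{3cK}\rceil$. Draw $u_1,\dots,u_n$ independently and uniformly from the unit sphere of $\mathbb R^K$. For large $K$, we show that two properties hold together with positive probability.

*(i) Every $K$ of the $u_i$ have Gram determinant at most $e^{(\gamma-1)K}$.*

By Gram–Schmidt, the Gram determinant $V$ of a fixed $K$-subset is a product of independent $\mathrm{Beta}(j/2,(K-j)/2)$ variables, for $j=1,\dots,K-1$. So for large $K$,

$$\mathbb E\,V^t=\prod_{j=1}^K\prod_{i=0}^{t-1}\frac{j+2i}{K+2i}\le\Big(\prod_{j=1}^K\frac{j+2t}{K+2t}\Big)^t\le e^{(-1+\gamma/2)Kt}.$$

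The last step compares a Riemann sum with the integral above. Markov's inequality gives

$$\Pr[V>e^{(\gamma-1)K}]\le e^{-\gamma Kt/2}\le e^{-6cK^2}.$$

There are at most $n^K\le e^{4cK^2}$ subsets, so (i) holds with probability $1-o(1)$.

*(ii) For every $Q$, the set $\mathcal R_Q=\{y:\|y\|=1,\ y^\top Qy>\max_iu_i^\top Qu_i\}$ has uniform measure at most $\rho=e^{-2cK}/K$.*

The sets $\{y:y^\top Qy>\tau\}$ are halfspaces in the entries of $yy^\top$, so they have VC dimension at most $K^2+1$. The ε-net theorem (Haussler and Welzl, 1987) states that, for a family of VC dimension at most $v$, an independent sample of size $O((v/\rho)\log(v/\rho))$ meets every member of measure above $\rho$ with probability at least $1/2$. Our $n$ exceeds this size for large $K$. Since $\mathcal R_Q$ contains no $u_i$, property (ii) holds with probability at least $1/2$.

Fix vectors satisfying (i) and (ii). Let $o_1,\dots,o_K$ be a uniformly random orthonormal basis, and add the $K$ items $(1-\varepsilon)^{-1/2}o_j$. Then $\mathrm{OPT}\ge(1-\varepsilon)^{-K}$.

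Define $\mathcal M(Q)$ to be the best $u_i$ if no $o_j$ lies in $\mathcal R_Q$, and the best item overall otherwise. Ties are broken by index. This structure is $(1-\varepsilon)$-approximate.

Fix the algorithm's random choices, and consider the run in which every query is answered with the best $u_i$. The queries of this run do not depend on the $o_j$, and each $o_j$ is uniform on the sphere. By (ii) and a union bound, the actual run differs from this one with probability at most

$$e^{cK}K\rho=e^{-cK}.$$

When the runs agree, the output uses only the $u_i$. By (i), its score is at most

$$e^{(\gamma-1)K}\le\big((1-\varepsilon)e^{\gamma-1}\big)^K\,\mathrm{OPT}.$$

By averaging, there is a fixed basis for which this bound fails with probability at most $e^{-cK}$ over the algorithm's choices. ∎
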